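# A Distribution-Free Conical Law for Sample Eigenvectors, with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Shen, Zhu and Marron (2016) showed that critical sample eigenvectors converge to cones when the population scores are i.i.d. We prove a finite sample cone formula that holds for all sample eigenvectors at once. It allows any dimension, any covariance matrix, any number of spikes and any dependence between the scores, and assumes only bounded fourth moments of one-dimensional marginals. Under a slight strengthening of this assumption, the constant in the error bound is asymptotically one. Neither this constant nor the exponent four can be lowered. In the critical regime, we obtain a necessary and sufficient condition for the conclusions of Shen et al., and find the limits that replace them when it fails.

## 1 Introduction

Consider Principal Component Analysis (PCA) with sample size $n$, dimension $d\gg n$, a fixed number $m$ of spikes, and noise eigenvalues tending to one. The main results of Shen et al. (2016), their Theorems 5.1 and 5.2, concern the critical case $d/(n\lambda_j)\to c_j$. They state that $\hat\lambda_j/\lambda_j\to1+c_j$, that $\hat u_j$ approaches a cone of angle $\arccos\{(1+c_j)^{-1/2}\}$, and that the other nonzero sample eigenvalues are equivalent to $d/n$. The standardized scores are assumed i.i.d. with finite fourth moment.

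Paul (2007), Wang and Fan (2017), Cai et al. (2020) and Seo (2026) treat other spike sizes and noise spectra, in models generated by independent entries. Yata and Aoshima (2013) allow dependent scores under conditions on mixed moments. Fan et al. (2026) and Ma and Misiakiewicz (2026) replace independence by concentration of quadratic forms, with $d\asymp n$. For fixed $n$, Yata and Aoshima (2012) observed that the dual covariance matrix can be close to a non-scalar diagonal matrix. Hong et al. (2018) computed the effect of unequal noise levels in a model with independent entries.

Our problem is also related to the extreme singular values of matrices with independent columns. Chafaï and Tikhomirov (2018) obtained the sharp limits of Bai and Yin (1993) for isotropic vectors with $d\asymp n$, assuming tail bounds for projections of every rank. Bounds based on one-dimensional marginals carry unspecified constants (Tikhomirov, 2018; Abdalla and Zhivotovskiy, 2024). The off-diagonal part of a Gram matrix was bounded by Vershynin (2012, Theorem 5.62) for vectors of equal length, with a logarithmic loss, and by Abbe et al. (2022) for sub-Gaussian vectors.

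We assume neither independence of the scores nor concentration of any quadratic form, including the squared length. Let $\mathbb S$ be the span of the first $m$ population eigenvectors. Our main result is that, simultaneously for all $j$,

$$
\left|\sin\text{angle}\langle\hat u_j,\mathbb S\rangle-\frac{\hat r_j}{\hat\lambda_j^{1/2}}\right|\le(1+\varepsilon)\left(\frac{\lambda_{m+1}}{\hat\lambda_j}\right)^{1/2}.
$$

Here $n\hat r_j^2$ is the average of the squared distances from the observations to $\mathbb S$, weighted by the squared $j$th sample scores. In the model of Shen et al., $\hat r_j^2\sim d/n$ and the right side vanishes, which gives their cone.

**Example 1.1.** Take one spike with $c_1=1$. For Gaussian data the limiting angle is $45^\circ$. Multiply each observation by an independent factor whose square is $1/2$ or $3/2$ with equal probability. The covariance is unchanged, but Theorem 4.2 gives an angle of about $51^\circ$. For multivariate $t$ data with the same covariance and any fixed number $\nu>4$ of degrees of freedom, the angle is $90^\circ$.

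The remaining sections have the following contents.

- Section 2 gives the assumptions and notation.
- Section 3 states the finite sample theorem and shows that it is sharp.
- Section 4 gives the limits in the critical regime.
- Section 5 contains the proofs.

## 2 Assumptions and Notation

Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^d$. Their covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $u_1,\dots,u_d$. Write

$$
X_i=\sum_{k=1}^d\lambda_k^{1/2}z_{i,k}u_k,\qquad Z_i=(z_{i,1},\dots,z_{i,d})^T,\qquad S_k=(z_{1,k},\dots,z_{n,k})^T .
$$

Thus $EZ_1Z_1^T=I$. The coordinates of $Z_1$ may be dependent.

**Assumption 2.1.** $E(e^TZ_1)^4\le K^4$ for every unit vector $e$.

The tails of these fourth moments are measured by

$$
\rho_n=\sup_{\|e\|=1}E\big(|e^TZ_1|-n^{1/4}\big)_+^4 .
$$

Let $X=[X_1,\dots,X_n]$. The dual matrix $n^{-1}X^TX$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and orthonormal eigenvectors $\hat v_j$, the sample score vectors. When $\hat\lambda_j>0$, the $j$th sample eigenvector is $\hat u_j=(n\hat\lambda_j)^{-1/2}X\hat v_j$.

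Fix any $m<d$ and put $\mathbb S=\text{span}\{u_1,\dots,u_m\}$. Let $N_i$ be the projection of $X_i$ onto $\mathbb S^\perp$, and let $N=[N_1,\dots,N_n]$. For a unit vector $v\in\mathbb R^n$, define

$$
r(v)=\Big(\frac1n\sum_{i=1}^nv_i^2\|N_i\|^2\Big)^{1/2},\qquad \hat r_j=r(\hat v_j).
$$

Finally, let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ be the eigenvalues of

$$
\frac1n\sum_{k\le m}\lambda_kS_kS_k^T+\frac1n\,\text{diag}\big(\|N_1\|^2,\dots,\|N_n\|^2\big).
$$

This is the dual matrix with all inner products between distinct noise vectors deleted.

## 3 Finite Sample Results

**Theorem 3.1.** *Under Assumption 2.1, the following hold for all $n$, $d$, $m$ and all population eigenvalues.*

*(a) Let $\varepsilon>0$ and $0<b_-\le b_+$. Let $\mathcal E$ be the event that $b_-\le\lambda_{m+1}+\|N_i\|^2/n\le b_+$ for all $i$. On $\mathcal E$, except for an event of probability at most*

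$$
C_{\varepsilon,K}\{1+\log(b_+/b_-)\}(\rho_n+n^{-1/8}),
$$

*we have*

$$
\sup_{\|v\|=1}\big|n^{-1/2}\|Nv\|-r(v)\big|\le(1+\varepsilon)\lambda_{m+1}^{1/2}.\tag{3.1}
$$

*Consequently,*

$$
\begin{cases}
\big|\hat\lambda_j^{1/2}-\tilde\lambda_j^{1/2}\big|\le(1+\varepsilon)\lambda_{m+1}^{1/2}, & 1\le j\le n,\\[3pt]
\big|\hat\lambda_j^{1/2}\sin\text{angle}\langle\hat u_j,\mathbb S\rangle-\hat r_j\big|\le(1+\varepsilon)\lambda_{m+1}^{1/2}, & \text{whenever }\hat\lambda_j>0.
\end{cases}\tag{3.2}
$$

*(b) For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. For each $\eta\in(0,1/2]$, with probability at least $1-\alpha$,*

$$
\big|n^{-1}\|Nv\|^2-r(v)^2\big|\le\eta\,r(v)^2+C_\alpha K^2\lambda_{m+1}/\eta\quad\text{for all unit }v.\tag{3.3}
$$

*In particular, $|\hat\lambda_j\sin^2\text{angle}\langle\hat u_j,\mathbb S\rangle-\hat r_j^2|\le\eta\hat r_j^2+C_\alpha K^2\lambda_{m+1}/\eta$ whenever $\hat\lambda_j>0$.*

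**Remark 3.1 (the probability bound).** One may always take $b_-=\lambda_{m+1}$ and $b_+=(1+nd)\lambda_{m+1}$, for which Markov's inequality gives $P(\mathcal E)\ge1-1/n$. If the marginals have bounded $p$th moments for some $p>4$, then $\rho_n=O(n^{-(p-4)/4})$. In that case (3.2) holds with probability tending to one whenever $\log d=n^{o(1)}$.

If the lengths $\|N_i\|$ are all comparable to one deterministic number, $\rho_n\to0$ suffices and $d$ is unrestricted. For i.i.d. scores from a fixed law with finite fourth moment, $\rho_n\to0$. To see this, split each score into a centered bounded part and a centered remainder that is small in $L^4$. The two parts of $e^TZ_1$ are then bounded in $L^6$ and small in $L^4$, uniformly in $e$.

**Remark 3.2 (the constant one is optimal).** Take Gaussian data with $m=1$, unit noise eigenvalues, $d/n\to\gamma\in(0,1)$ and $\lambda_1>1+\sqrt\gamma$. Paul (2007) proved

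$$
\hat\lambda_1\to\lambda_1\Big(1+\frac{\gamma}{\lambda_1-1}\Big),\qquad
\langle\hat u_1,u_1\rangle^2\to\frac{1-\gamma/(\lambda_1-1)^2}{1+\gamma/(\lambda_1-1)}.
$$

Since $\hat r_1\to\sqrt\gamma$, the left side of the angle bound in (3.2) converges to $\sqrt\gamma/(\lambda_1-1)$. This approaches one as $\lambda_1\downarrow1+\sqrt\gamma$.

**Remark 3.3 (the exponent four is optimal).** Fix $2<p<4$, let $n\ll d\ll n^{4/p}$, and put $q=\lceil d^{p/2}\rceil$. With probability tending to one, a $q\times d$ standard Gaussian matrix $\Gamma$ satisfies $\|q^{-1}\Gamma^T\Gamma-I\|=o(1)$ and has all squared row lengths equal to $(1+o(1))d$. By Chevet's inequality it also satisfies $\sup_{\|e\|=1}\|\Gamma e\|_p\le C(q^{1/p}+\sqrt d)$.

Fix such a matrix. Let $Z_1$ be a uniformly chosen row of $\Gamma(q^{-1}\Gamma^T\Gamma)^{-1/2}$, with a random sign. Then $Z_1$ is centered and isotropic, and its marginals have bounded $p$th moments. Since $n^2/q\to\infty$, two observations agree up to sign with probability tending to one, so $\hat\lambda_n=0$. With $m$ fixed and unit noise eigenvalues, however, $\tilde\lambda_n\ge(1+o(1))d/n\to\infty$. Both parts of Theorem 3.1 therefore fail under $p$th moments, whatever the constants.

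## 4 Growing Sample Size Asymptotics

Now let $n\to\infty$ with $m$ and $K$ fixed. The dimension and the distribution may depend on $n$. All limits of random variables are in probability; we do not claim the almost sure convergence that Shen et al. obtain for i.i.d. scores. Put

$$
T=\sum_{k>m}\lambda_k,\qquad R_i=\|N_i\|^2/T,\qquad \hat t_j=n\hat\lambda_j/T .
$$

The critical regime is described by two assumptions, which allow unequal noise eigenvalues.

$\mathcal A1$. $\lambda_{m+1}/\lambda_m\to0$.

$\mathcal A2$. $T/(n\lambda_j)\to c_j\in(0,\infty)$ for $j\le m$.

For $j\le m$, let $\mathbb S_j=\text{span}\{u_k:k\le m,\ c_k=c_j\}$.

### 4.1 Validity of the classical cone

**Theorem 4.1.** *Suppose that Assumptions 2.1, $\mathcal A1$ and $\mathcal A2$ hold.*

*(a) For $j\le m$, the angle can be estimated from the data:*

$$
\sin^2\text{angle}\langle\hat u_j,\mathbb S\rangle-\frac{\sum_i\hat v_{i,j}^2\|X_i\|^2}{n\hat\lambda_j}\to0 .
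$$

*(b) The conclusions*

$$
\begin{cases}
\hat\lambda_j/\lambda_j\to1+c_j,\quad \cos\text{angle}\langle\hat u_j,\mathbb S_j\rangle\to(1+c_j)^{-1/2}, & j\le m,\\
\max_{m<j\le n}|\hat t_j-1|\to0
\end{cases}\tag{4.1}
$$

*hold if and only if $\max_{i\le n}|R_i-1|\to0$. In that case $\max_{m<j\le n}\text{angle}\langle\hat u_j,\mathbb S^\perp\rangle\to0$, and $\langle\hat u_j,u_j\rangle^2=O_P(n\lambda_j/T)$ for any deterministic $j=j_n\in(m,n]$.*

**Remark 4.1.** For i.i.d. scores with finite fourth moment, Chebyshev's inequality gives $nP(|R_1-1|>\delta)=O(n\lambda_{m+1}/T)\to0$. Thus part (b) contains Theorems 5.1 and 5.2 of Shen et al., in probability.

### 4.2 The limits for a general distribution

The next assumption always holds along a subsequence, by tightness.

$\mathcal A3$. $(R_1,(z_{1,1},\dots,z_{1,m})^T)$ converges in distribution to a pair $(R,z)$.

Since $ER_1^2\le K^4$, we have $ER=1$. Similarly $Ezz^T=I$. Let $R^*\in[1,\infty]$ be the essential supremum of $R$, and let $\mathbf c=\text{diag}(c_1,\dots,c_m)$. For $t>R^*$, put

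$$
F(t)=E\frac{zz^T}{t-R}.
$$

This matrix decreases strictly to zero. Let $t_1\ge\dots\ge t_{m'}>R^*$ be the points at which $F(t)-\mathbf c$ is singular, repeated according to the dimension of the kernel. Then $0\le m'\le m$, and $m'=0$ if $R^*=\infty$.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and $\mathcal A1$–$\mathcal A3$ hold, and fix $j$.*

*(a) The ratio of $\hat t_j$ to the $j$th largest of $t_1,\dots,t_{m'},R_1,\dots,R_n$ tends to one.*

*(b) Suppose that $j\le m'$, that the kernel of $F(t_j)-\mathbf c$ is spanned by one vector $\xi$, and that $P(\max_iR_i\le t_j-\delta)\to1$ for some $\delta>0$. Then, with a suitable choice of sign,*

$$
\big(\langle\hat u_j,u_k\rangle\big)_{k\le m}\to\Big\{t_j\,E\frac{(\xi^Tz)^2}{(t_j-R)^2}\Big\}^{-1/2}\mathbf c^{1/2}\xi .
$$

*(c) If $R^*=\infty$, then $\hat\lambda_j/\lambda_1\to\infty$ and $\text{angle}\langle\hat u_j,\mathbb S\rangle\to90^\circ$.*

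**Remark 4.2.** The axis $\mathbf c^{1/2}\xi$ in (b) need not be a population eigenvector, because $F(t)$ need not be diagonal. If $R$ and $z$ are independent, then $E(t_j-R)^{-1}=c_j$, and the squared cosine of the angle to $\mathbb S$ tends to $c_j/\{t_jE(t_j-R)^{-2}\}$. By Jensen's inequality this is at most $1/(1+c_j)$, with equality only when $R=1$.

## 5 Proofs

The theorems follow from the next proposition. Sections 5.1 and 5.2 derive them, Section 5.3 proves the proposition, and Section 5.4 proves two algebraic lemmas.

**Proposition 5.1.** *Let $\varepsilon\in(0,1/2]$. Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb R^d$, with $EY_1Y_1^T\preceq I$. Suppose that for every unit vector $e$,*

$$
E(e^TY_1)^4\le K^4,\qquad E(|e^TY_1|-n^{1/4})_+^4\le\rho .
$$

*Let $G$ be the Gram matrix of the vectors $Y_i/\{(1+\varepsilon)\sqrt n\}$, and let $D$ be its diagonal part. If $w\ge\varepsilon$ or $w\le-1-\varepsilon$, then*

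$$
P\Big(I+\frac Dw-\frac G{w+1}\succeq0\Big)\ge1-C_{\varepsilon,K}(\rho+n^{-1/8}).
$$

### 5.1 Proof of Theorem 3.1

*Part (a).* We may assume $\varepsilon\le1/2$. Apply Proposition 5.1 to $Y_i=\lambda_{m+1}^{-1/2}N_i$, with $\rho=\rho_n$. For a unit vector $v$, put $p=(v^TGv)^{1/2}$ and $r=(v^TDv)^{1/2}$. The matrix inequalities with parameters $w$ and $-w$ give, respectively,

$$
\begin{aligned}
p^2&\le(r+1)^2+(w-r)^2/w, && w\ge\varepsilon,\\
p^2&\ge(r-1)^2-(w-r)^2/w, && w\ge1+\varepsilon.
\end{aligned}\tag{5.1}
$$

Choose $w$ as the smallest point of the grid $\{\varepsilon(1+\varepsilon^2)^l:l\ge0\}$ that is at least $r$. On $\mathcal E$, the quantity $1+(1+\varepsilon)^2r^2$ lies between $b_-/\lambda_{m+1}$ and $b_+/\lambda_{m+1}$. So $w$ belongs to a deterministic set of at most $C_\varepsilon\{1+\log(b_+/b_-)\}$ grid points, over which we take a union bound.

Since $(w-r)^2/w\le w-r\le\varepsilon(1+r)$, the first line of (5.1) gives $p\le r+1+\varepsilon$. If $r\ge1+\varepsilon$, then

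$$
(w-r)^2/w\le\varepsilon^4r\le\varepsilon(r-1)\le(r-1)^2-(r-1-\varepsilon)^2,
$$

so $p\ge r-1-\varepsilon$. For smaller $r$ this lower bound is trivial. Undoing the normalization gives (3.1) with $(1+\varepsilon)^2$ in place of $1+\varepsilon$, which suffices because $\varepsilon$ is arbitrary.

The angle bound follows from the identity

$$
\hat\lambda_j^{1/2}\sin\text{angle}\langle\hat u_j,\mathbb S\rangle=n^{-1/2}\|N\hat v_j\| .
$$

For the eigenvalues, use $\|Xv\|^2=\sum_{k\le m}\lambda_k(S_k^Tv)^2+\|Nv\|^2$, the inequality $|\sqrt{s+x^2}-\sqrt{s+y^2}|\le|x-y|$ for $s\ge0$, and the Courant–Fischer theorem.

*Part (b).* Let $\ell$ be a positive integer, and extend the sample to size $\ell^2n$. Apply Proposition 5.1, with $\varepsilon=1/2$ and moment constant one, to $Y_i=N_i/(\ell K\lambda_{m+1}^{1/2})$. We may take $\rho=\ell^{-4}$. The choices $w=\pm1/\eta$ give

$$
\pm(G-D)\preceq\eta D+2\eta^{-1}I
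$$

except with probability $C(\ell^{-4}+\ell^{-1/4})$, where $C$ is absolute. Choose $\ell$ to make this at most $\alpha$, and restrict to the first $n$ observations. This proves (3.3) with $C_\alpha=9\ell^4/2$. ∎

### 5.2 Proofs of Theorems 4.1 and 4.2

Define

$$
V=n^{-1/2}[S_1,\dots,S_m],\qquad \mathbf R=\text{diag}(R_i),\qquad \mathbf c_n=\text{diag}\{T/(n\lambda_k)\}_{k\le m}.
$$

By Assumption 2.1, $V^TV\to I$ and $\max_{i,k}|V_{i,k}|\to0$. The matrix $\hat G=X^TX/T=N^TN/T+V\mathbf c_n^{-1}V^T$ has eigenpairs $(\hat t_j,\hat v_j)$, and

$$
\big(\langle\hat u_j,u_k\rangle\big)_{k\le m}=\hat t_j^{-1/2}\mathbf c_n^{-1/2}V^T\hat v_j .\tag{5.2}
$$

Put $\tilde G=\mathbf R+V\mathbf c^{-1}V^T$. Apply (3.3) with $\eta_n=(n\lambda_{m+1}/T)^{1/2}$, which tends to zero. This gives

$$
\pm(\hat G-\tilde G)\preceq o_P(1)(I+\mathbf R).\tag{5.3}
$$

#### 5.2.1 Proof of Theorem 4.1

For $j\le m$ we have $\hat t_j\ge1/c_m-o_P(1)$. Dividing (3.3) at $v=\hat v_j$ by $\hat\lambda_j$ gives

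$$
\big|\sin^2\text{angle}\langle\hat u_j,\mathbb S\rangle-\hat r_j^2/\hat\lambda_j\big|\le\eta_n\hat r_j^2/\hat\lambda_j+O_P(\eta_n).
$$

Hence $\hat r_j^2/\hat\lambda_j=O_P(1)$, and the left side tends to zero. Since $\max_i(\|X_i\|^2-\|N_i\|^2)/T\to0$, part (a) follows.

Suppose that $\max_i|R_i-1|\to0$. Then (5.3) gives

$$
\|\hat G-I-V\mathbf c^{-1}V^T\|\to0.\tag{5.4}
$$

Weyl's inequality yields the eigenvalue statements in (4.1). By the Davis–Kahan theorem, for $j\le m$ the vector $\hat v_j$ approaches the span of the columns $V_k$ with $c_k=c_j$. Consequently $\max_{j>m}\|V^T\hat v_j\|\to0$ as well. The angle statements now follow from (5.2). The last assertion follows from $\langle\hat u_j,u_j\rangle^2\le\lambda_j\|S_j\|^2/(T\hat t_j)$ and $E\|S_j\|^2=n$.

Conversely, suppose that (4.1) holds. Its eigenvalue statements give

$$
\Big\|\hat G-I-\sum_{j\le m}c_j^{-1}\hat v_j\hat v_j^T\Big\|\to0 .
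$$

Let $H$ be the set of all indices sharing a given value of $c_j$. By (4.1) and (5.2), $\sum_{k\in H}(V_k^T\hat v_j)^2\to1$ for $j\in H$. Expanding the square, we obtain

$$
\Big\|\sum_{j\in H}\hat v_j\hat v_j^T-\sum_{k\in H}V_kV_k^T\Big\|_F^2\to0 .
$$

Thus (5.4) holds. Its diagonal entries give $\max_i|R_i-1|\to0$. ∎

#### 5.2.2 Proof of Theorem 4.2

Let $\tilde t_j$ and $R_{(j)}$ be the $j$th largest eigenvalues of $\tilde G$ and $\mathbf R$. Since $\mathbf R\preceq\tilde G$, (5.3) gives $|\hat t_j-\tilde t_j|\le o_P(1)(1+\tilde t_j)$.

If $R^*=\infty$, then $R_{(j)}\to\infty$ and $R_{(j)}\le\tilde t_j\le R_{(j)}+O_P(1)$. This proves (a) in that case, and (5.2) gives (c).

Now let $R^*<\infty$. We use the usual finite rank perturbation argument, as in Benaych-Georges and Nadakuditi (2011). Choose $\kappa_n\downarrow0$ so slowly that $P(R_1>R^*+\kappa_n)\to0$, and set $\mathcal I=\{i:R_i>R^*+\kappa_n\}$. By the Cauchy–Schwarz inequality, the rows of $V$ indexed by $\mathcal I$ have expected squared Frobenius norm tending to zero. Therefore, in operator norm,

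$$
\tilde G=\mathbf R_{\mathcal I}\oplus G_0+o_P(1),\qquad G_0=\mathbf R_0+V_0\mathbf c^{-1}V_0^T,
$$

where the subscript $0$ denotes restriction to the complement of $\mathcal I$.

Chebyshev's inequality, $\mathcal A3$ and uniform integrability give

$$
V_0^T(t-\mathbf R_0)^{-l}V_0\to E\{zz^T(t-R)^{-l}\},\qquad l=1,2,\quad t>R^*.\tag{5.5}
$$

By monotonicity, the convergence is locally uniform in $t$. By Schur complements, the number of eigenvalues of $G_0$ above $t$ equals the number of positive eigenvalues of $V_0^T(t-\mathbf R_0)^{-1}V_0-\mathbf c$. So the first $m'$ eigenvalues of $G_0$ converge to $t_1,\dots,t_{m'}$, and the rest are at most $R^*+o_P(1)$. Both $\tilde t_j$ and the $j$th largest member of the list in (a) are at least $R_{(j)}\ge R^*-o_P(1)$. Part (a) follows.

In (b), $\|\mathbf R\|=O_P(1)$, so $\hat G=\mathbf R_{\mathcal I}\oplus G_0+o_P(1)$. The $j$th eigenvalue $t$ of this direct sum belongs to $G_0$, tends to $t_j$, and is separated from the others. Its eigenvector is proportional to $(t-\mathbf R_0)^{-1}V_0\xi_n$, where $\xi_n$ is a unit vector in the kernel of $V_0^T(t-\mathbf R_0)^{-1}V_0-\mathbf c$. By (5.5), $\xi_n\to\xi/\|\xi\|$ up to sign. The Davis–Kahan theorem, (5.2), (5.5) and $F(t_j)\xi=\mathbf c\xi$ give the stated limit. ∎

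### 5.3 Proof of Proposition 5.1

We insert the observations one at a time behind a moving barrier. This idea is due to Batson et al. (2012), and was applied to random samples by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Following individual quadratic forms along the motion is in the spirit of von Soosten and Warzel (2019).

The additional step here is to suspend sampling in a direction while insertions in that direction would be unstable. We show that almost every direction is suspended only briefly, and recover an i.i.d. sample by a Poisson time change. That coupling is of the soft local time type (Popov and Teixeira, 2015).

Throughout, $C$ depends only on $\varepsilon$ and $K$. We may assume that $n$ is large in terms of these two numbers.

We may also assume that $Y_1$ has finite support. Indeed, its conditional expectations on increasing finite partitions satisfy the same hypotheses, by Jensen's inequality, and can be chosen to converge to $Y_1$ almost surely. The conclusion passes to the limit because the positive semidefinite cone is closed.

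Put $a(s)=1/(w+s)$ for $0\le s\le1$. Then

$$
|a(s)|\le1/\varepsilon,\qquad \varepsilon/2\le wa(s)\le2/\varepsilon.\tag{5.6}
$$

For a finite list of vectors with data matrix $\mathbf x$, define

$$
L(s)=I+a(0)\,\text{diag}(\mathbf x^T\mathbf x)-a(s)\mathbf x^T\mathbf x .
$$

Our goal is to show that $L(1)\succeq0$ for the normalized sample. When $L(s)\succ0$, define the $d\times d$ matrices

$$
B(s)=a(s)^2\,\mathbf xL(s)^{-1}\mathbf x^T\succeq0,\qquad A(s)=a(s)I+B(s).
$$

For the empty list, $B(s)=0$. We need two lemmas.

**Lemma 5.1.** *Suppose that $L(s)\succ0$.*

*(i) For a fixed list, $L$ remains positive definite on $[s,1]$, and $\partial_sA=-A^2$. If $s<s+h\le1$, then $A(s+h)\preceq A(s)$ and $A(s+h)\preceq h^{-1}I$.*

*(ii) Suppose that $\pi=1+a(0)\|x\|^2-x^TA(s)x>0$. Appending $x$ to the list keeps $L(s)$ positive definite, and increases both $A(s)$ and $B(s)$ by $yy^T$, where $y=\pi^{-1/2}A(s)x$.*

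**Lemma 5.2.** *For $B\succeq0$, an integer $k\ge2$ and $\beta>0$,*

$$
\text{tr}(B+yy^T)^k-\text{tr}B^k\le k(1+\beta)\,y^TB^{k-1}y+C_{k,\beta}\|y\|^{2k}.
$$

The rest of the proof has four steps.

**Step 1. The sampling process.** Set

$$
h=\frac{\varepsilon}{10},\qquad\delta=\frac{h\varepsilon}8,\qquad\gamma=1-\frac{1+\varepsilon/2}{1+\varepsilon},\qquad M=n^{1/100}.
$$

Let $\Pi$ be $(1+\varepsilon)n$ times the law of $Y_1/\{(1+\varepsilon)\sqrt n\}$. Its total mass is at most $2n$, and

$$
\int xx^Td\Pi\preceq\frac I{1+\varepsilon},\qquad\sup_{\|e\|=1}\int(e^Tx)^4d\Pi\le\frac Cn.\tag{5.7}
$$

For a unit vector $\theta$ and $A=A(s)$, define

$$
f(\theta)=w^2\{\theta^TA\theta-a(0)\}=w^2\theta^TB\theta-s\,wa(s),\qquad g(\theta)=w^2\|A\theta\|^2 .
$$

By (5.6), $f\ge-C$ always, and $f\le-4\delta$ for the empty list when $s\ge h$. Since $\|B\theta\|^2\le\|B\|\,\theta^TB\theta$, we also have

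$$
f(\theta)\le0\quad\Longrightarrow\quad g(\theta)\le C(1+\|B\|).\tag{5.8}
$$

We grow a list during the time interval $[h,1-h]$, starting from the empty list. Write $A_t,B_t,f_t,g_t$ for the above quantities, computed from the current list at $s=t$. Each atom $x$ of $\Pi$ has a direction $\theta_x=x/\|x\|$, chosen arbitrarily if $x=0$. Call $x$ *open* at time $t$ if

$$
f_{t-}(\theta_x)\le-\delta\quad\text{and}\quad g_{t-}(\theta_x)\le M .
$$

Take independent Poisson processes $P_x$ with rates $\Pi(\{x\})$. Let the clock $\sigma_x(t)$ be the amount of time up to $t$ during which $x$ has been open. At time $t$, the list contains $P_x(\sigma_x(t))$ copies of $x$.

This defines the process recursively from one insertion to the next. The number $\nu$ of insertions satisfies $E\nu\le2n$. The lack of memory of the exponential law gives the two standard properties of such a time change (Ethier and Kurtz, 1986, Chapter 6):

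- An atom $x$ is inserted with intensity $\Pi(\{x\})$ while it is open, and is not inserted otherwise.
- Given the history up to time $1-h$, the unused increments of the $P_x$ are independent Poisson processes.

When $x$ is inserted, the quantities in Lemma 5.1(ii) satisfy

$$
\pi=1-f_{t-}(\theta_x)\frac{\|x\|^2}{w^2}\ge1+\delta\frac{\|x\|^2}{w^2},\qquad\|y\|^2\le\frac M\delta.\tag{5.9}
$$

Hence $L(t)\succ0$ throughout, and the process is well defined.

**Step 2. A polynomial bound for $\|B_t\|$.** Let $k=300$ and $\Phi_t=\text{tr}B_t^k$. Between insertions, $\dot B=a^2I-A^2$. Lemma 5.2 with $\beta=\varepsilon/2$, together with (5.7) and (5.9), shows that the drift of $\Phi$, including the compensator of its jumps, is at most

$$
k\,\text{tr}\{B^{k-1}(a^2I-\gamma A^2)\}+CnM^k .
$$

A nonzero eigenvalue $b$ of $B$ contributes $kb^{k-1}\{a^2-\gamma(a+b)^2\}\le C$ to the first term, because $|a|\le1/\varepsilon$. There are at most $\nu$ such eigenvalues.

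Let $\tau$ be the first time that $\|B_t\|>M^2$. Dynkin's formula gives $E\Phi_{\tau\wedge(1-h)}\le CnM^k$. Therefore

$$
P(\tau\le1-h)\le CnM^{-k}=Cn^{-2}.\tag{5.10}
$$

**Step 3. A fixed direction.** Fix a unit vector $\theta$. Stop the process at $\tau$, or earlier if $f_t(\theta)$ becomes positive. Before stopping, (5.8) gives $g_t(\theta)\le CM^2$.

Between insertions, $\dot f=-g$. Since $\pi\ge1$, inserting $x$ increases $f$ by at most

$$
g_{t-}(\theta)(e_t^Tx)^2,\qquad e_t=\frac{A_{t-}\theta}{\|A_{t-}\theta\|}.\tag{5.11}
$$

The unit vector $e_t$ is predictable; we choose it arbitrarily if $A_{t-}\theta=0$. Call the insertion *large* if $(e_t^Tx)^2>M^{-3}$. By (5.7), large insertions have intensity at most $CM^6/n$.

Let $J_t$ be the sum of the quantities (5.11) over the other insertions. Each summand $\zeta$ is at most $C/M$, so $\exp(\sqrt M\zeta)-1\le(1+\varepsilon/2)\sqrt M\zeta$. By (5.7), the stopped process

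$$
\exp\Big[\sqrt M\Big\{J_t-(1-\gamma)\int_h^tg_s(\theta)\,ds\Big\}\Big]
$$

is a supermartingale. Thus, except with probability $\exp(-\delta\sqrt M)$, the following holds up to and including the stopping time:

$$
f_t(\theta)+\gamma\int_h^tg_s(\theta)\,ds\le-3\delta+(\text{contribution of large insertions}).\tag{5.12}
$$

Suppose in addition that there is no large insertion and that $\tau>1-h$. Then (5.12) shows that the process is never stopped and that $f_t(\theta)\le-3\delta$ throughout. Since $f\ge-C$, it also gives $\int g_s(\theta)\,ds\le C$. So $g_t(\theta)>M$ for a total time of at most $C/M\le h$. Using (5.10), we conclude that for every atom $x$,

$$
P\{\sigma_x(1-h)<1-3h\}\le CM^6/n.\tag{5.13}
$$

We repeat this argument at a shifted parameter. Let $A'_t,B'_t,f'_t,g'_t$ be computed from the same current list at $s=t+h$. Lemma 5.1 gives $A'_t\preceq A_t$ and $\|B'_t\|\le C$. Thus the primed value of $\pi$ is also at least one at each insertion.

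This time we stop only when $f'_t(\theta)$ becomes positive. Before that, $g'_t(\theta)\le C$. The primed version of (5.12) follows as before. The probability of two or more large insertions is at most $CM^{12}/n^2$. An insertion for which the primed quantity (5.11) exceeds $\delta$ has intensity at most

$$
2n\sup_{\|e\|=1}P(|e^TY_1|>\sqrt n/C)\le C\rho/n .
$$

Outside these events, the right side of the primed (5.12) is at most $-2\delta$, and stopping never occurs. Hence

$$
P\{f'_{1-h}(\theta)>-\delta\}\le C\rho/n+CM^{12}/n^2.\tag{5.14}
$$

**Step 4. Completing the sample.** Define the random sets of atoms

$$
\mathcal B=\{x:\sigma_x(1-h)<1-3h\},\qquad\mathcal B'=\{x:f'_{1-h}(\theta_x)>-\delta\}.
$$

Integrating (5.13) and (5.14) against $\Pi$, and using Markov's inequality, we get

$$
P\{\Pi(\mathcal B)>n^{1/4}\}\le Cn^{-1/8},\qquad E\,\Pi(\mathcal B')\le C(\rho+n^{-1/8}).
$$

Advance the clock of each atom in $\mathcal B$ to $1-3h$, and append the resulting points $x_1,x_2,\dots$ to the list. Given the history, these points form a Poisson process whose intensity is at most the restriction of $\Pi$ to $\mathcal B$. The probability that one of them lies in $\mathcal B'$ is at most $E\,\Pi(\mathcal B')$.

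Write $A'=A'_{1-h}$. In the matrix $L(1)$ of the enlarged list, the block of the old points is positive definite. Its Schur complement has diagonal entries $\pi_i=1-f'_{1-h}(\theta_{x_i})\|x_i\|^2/w^2$ and off-diagonal entries $-x_i^TA'x_l$.

For points outside $\mathcal B'$, we have $\pi_i\ge1+\delta\|x_i\|^2/w^2$ and, by (5.8), $g'_{1-h}(\theta_{x_i})\le C$. Therefore

$$
\frac{(x_i^TA'x_l)^2}{\pi_i\pi_l}\le C\{e(x_i)^Tx_l\}^2,
$$

where $e(x)$ is a unit vector in the direction of $A'x$. Sum over ordered pairs $i\ne l$ of new points outside $\mathcal B'$. By the second factorial moment formula for Poisson processes, the Cauchy–Schwarz inequality and (5.7), the conditional mean of this sum is at most

$$
C\,\Pi(\mathcal B)\sup_{\|e\|=1}\int_{\mathcal B}(e^Tx)^2d\Pi\le C\,\Pi(\mathcal B)^{3/2}n^{-1/2}.
$$

This is at most $Cn^{-1/8}$ when $\Pi(\mathcal B)\le n^{1/4}$.

Suppose that no new point lies in $\mathcal B'$ and that the sum is less than one. After scaling by its diagonal, the Schur complement is the identity plus a matrix of Frobenius norm less than one, so it is positive definite. Thus $L(1)\succ0$ for the enlarged list, except with probability $C(\rho+n^{-1/8})$.

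The enlarged list contains at least $P_x(1-3h)$ copies of every atom $x$. These counts form a Poisson sample of mean size $(1+\varepsilon)(1-3h)n\ge(1+\varepsilon/2)n$, which has at least $n$ points except with probability $C/n$. Given its size, its points in random order are i.i.d. with the law of $Y_1/\{(1+\varepsilon)\sqrt n\}$. The matrix $L(1)$ of the first $n$ points is a principal submatrix of the matrix just shown to be positive definite. ∎

### 5.4 Proofs of the Lemmas

#### 5.4.1 Proof of Lemma 5.1

We have $\dot a=-a^2$ and $\dot L=a^2\mathbf x^T\mathbf x\succeq0$. With $Q=\mathbf xL^{-1}\mathbf x^T$, it follows that $\dot Q=-a^2Q^2$ and

$$
\dot A=-a^2I-2a^3Q-a^4Q^2=-A^2 .
$$

Thus $A$ decreases, and each of its eigenvalues solves $\dot\mu=-\mu^2$. After time $h$, a positive eigenvalue $\mu$ becomes $\mu/(1+h\mu)\le1/h$, while a nonpositive one stays nonpositive. This proves (i).

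After $x$ is appended, the Schur complement of $L$ is

$$
1+\{a(0)-a\}\|x\|^2-a^2x^TQx=\pi .
$$

The inverse of the enlarged matrix is $(L^{-1}\oplus0)+\pi^{-1}vv^T$, where $v$ has blocks $aL^{-1}\mathbf x^Tx$ and $1$. Since $a[\mathbf x,x]v=Ax$, part (ii) follows. ∎

#### 5.4.2 Proof of Lemma 5.2

Assume $y\ne0$, and define $b\ge0$ by $b^{k-1}\|y\|^2=y^TB^{k-1}y$. Jensen's inequality gives $y^TB^iy\le b^i\|y\|^2$ for $0\le i\le k-1$.

Expand $\text{tr}(B+yy^T)^k$. The terms with one factor $yy^T$ sum to $k\,y^TB^{k-1}y$. A term with $l\ge2$ such factors is a product of $l$ numbers $y^TB^iy$ whose exponents sum to $k-l$, so it is at most $\|y\|^{2l}b^{k-l}$. By Young's inequality, for any $\beta'>0$ this is at most $\beta'\|y\|^2b^{k-1}+C_{k,\beta'}\|y\|^{2k}$. There are fewer than $2^k$ such terms, and we take $\beta'=2^{-k}\beta$. ∎

## References

Abbe, E., Fan, J. and Wang, K. (2022) An $\ell_p$ theory of PCA and spectral clustering. *The Annals of Statistics 50*.

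Abdalla, P. and Zhivotovskiy, N. (2024) Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *Journal of the European Mathematical Society*.

Bai, Z. D. and Yin, Y. Q. (1993) Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *The Annals of Probability 21*.

Batson, J., Spielman, D. and Srivastava, N. (2012) Twice-Ramanujan sparsifiers. *SIAM Journal on Computing 41*.

Benaych-Georges, F. and Nadakuditi, R. R. (2011) The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics 227*.

Cai, T. T., Han, X. and Pan, G. (2020) Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *The Annals of Statistics 48*.

Chafaï, D. and Tikhomirov, K. (2018) On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields 170*.

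Ethier, S. N. and Kurtz, T. G. (1986) *Markov Processes: Characterization and Convergence.* Wiley, New York.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026) Anisotropic local law for non-separable sample covariance matrices. *arXiv:2602.17960*.

Hong, D., Balzano, L. and Fessler, J. A. (2018) Asymptotic performance of PCA for high-dimensional heteroscedastic data. *Journal of Multivariate Analysis 167*.

Ma, R. and Misiakiewicz, T. (2026) The anisotropic local law for sample covariance matrices under quadratic-form concentration. *arXiv:2609.09440*.

Paul, D. (2007) Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica 17*.

Popov, S. and Teixeira, A. (2015) Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society 17*.

Seo, W. (2026) Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. *arXiv:2604.26178*.

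Shen, D., Shen, H., Zhu, H. and Marron, J. S. (2016) The statistics and mathematics of high dimension low sample size asymptotics. *Statistica Sinica 26*, with supplementary material.

Srivastava, N. and Vershynin, R. (2013) Covariance estimation for distributions with $2+\varepsilon$ moments. *The Annals of Probability 41*.

Tikhomirov, K. (2018) Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*.

Vershynin, R. (2012) Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.

von Soosten, P. and Warzel, S. (2019) Random characteristics for Wigner matrices. *Electronic Communications in Probability 24*.

Wang, W. and Fan, J. (2017) Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *The Annals of Statistics 45*.

Yata, K. and Aoshima, M. (2012) Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *Journal of Multivariate Analysis 105*.

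Yata, K. and Aoshima, M. (2013) PCA consistency for the power spiked model in high-dimensional settings. *Journal of Multivariate Analysis 122*.
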